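# A One-Step Regret Proof for Online Decentralized Learning with Partially Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online Decentralized Learning (ODL) trains a model by alternating local gradient steps with averaging among neighbors. Ching et al. gave an $\mathcal O(\sqrt T)$ regret bound for ODL in which some devices add Laplace noise for differential privacy (DP). However, their proof, like the standard noiseless one, must first track the disagreement among the devices over time. In this paper, we remove that stage. Averaging lowers the usual potential by an amount quadratic in the current disagreement, while the disagreement costs only a linear amount. Completing one square therefore eliminates it. The proof needs no consensus lemma, matrix powers, or projection errors, and it gives an explicit bound in which the privacy term is not multiplied by the inverse spectral gap. The original formula is false for some parameters, for example when no device uses DP. We recover it under explicit conditions and show that such conditions are unavoidable.**

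## I. Introduction

Devices in the Social Internet of Things can learn a common model without a server by exchanging parameters along a *communication topology*. In the framework ODLF-PDP of Ching, Huang, Yang, Kuo, and Hwang [1], a fraction $\varphi$ of the devices perturb their messages so that untrusted links become usable. The main theorem of that paper [1, Theorem 2] bounds the regret of any device $j$ after $T$ rounds by

$$\mathbb E[Reg_j^T]\le \mathcal O\Big(\sqrt T\,\frac{\varphi^2}{\epsilon^2\delta^2\mathcal B_{avg}}\Big), \tag{1}$$

where $\epsilon$ is the privacy budget, $\delta$ the spectral gap, and $\mathcal B_{avg}$ the average mini-batch size.

The proof follows the two-stage pattern of Nedić, Ozdaglar, and Parrilo [2] and Yan et al. [3], which is also used in the recent monograph [4]. The first stage bounds the *disagreement* among the devices by unrolling the iteration, estimating powers of the communication matrix, and controlling projection errors. The second inserts that bound into Zinkevich's potential argument [5]. The first stage can be shortened to a contraction recursion, as in [6], but one must then still solve that recursion and substitute the result.

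We show that the first stage is unnecessary. The second stage ordinarily uses only that averaging does not increase the potential. The decrease that it discards is enough to pay for the disagreement in the same round, however large the disagreement is.

The ingredients have precedents. The decrease of a quadratic potential under averaging is a standard tool for consensus; see Nedić and Liu [7]. Yuan, Ling, and Yin [8] treat averaging as a gradient step on a quadratic penalty. The closest idea we know is in the random feasibility methods of Nedić [9] and Wang and Bertsekas [10], where a gain in squared distance absorbs a Lipschitz error. We apply that idea to the constraint that all devices agree.

This paper makes two contributions: 1) a self-contained proof of the regret bound from a single one-round inequality, with explicit constants, and 2) an account of when the particular form (1) is valid.

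## II. Preliminaries and Motivation

### A. Mini-batch Online Decentralized Learning

Let $G_c=(V,E_c)$ be a connected topology with $n=|V|\ge2$ devices. Let $\mathcal X\subseteq\mathbb R^m$ be closed and convex, with Euclidean projection $\mathcal P_{\mathcal X}$. In round $t=1,\dots,T$, device $i$ holds $x_i^t\in\mathcal X$ and receives $\mathcal B_i^t\ge1$ samples from an arbitrary fixed data sequence. The local and global costs are

$$f_i^t(x)=\sum_{l=1}^{\mathcal B_i^t}f(x,\xi_{i,t}^l),\qquad f_t(x)=\sum_{i\in V}f_i^t(x).$$

Write $g_i^t=\nabla f_i^t(x_i^t)$. We use the **three assumptions** of [1], for all $i$, $t$ and $x,y\in\mathcal X$.

1) The gradients are bounded: $\|\nabla f_i^t(x)\|\le L_1$.

2) For some $L_2\ge0$, $\ f_i^t(y)\ge f_i^t(x)+\langle\nabla f_i^t(x),y-x\rangle+\frac{L_2}{2}\|y-x\|^2$.

3) Every device starts at $x_i^1=0\in\mathcal X$.

**Definition 1** (Communication Matrix and Spectral Gap)**.** The lazy Metropolis matrix $\mathcal A=(a_{ik})$ has $a_{ik}=1/(2\max\{\deg i,\deg k\})$ on links, zeros elsewhere off the diagonal, and row sums $1$. It is symmetric and doubly stochastic. Its spectral gap $\delta\in(0,1]$ is one minus the second largest absolute value of an eigenvalue. Thus $\|\mathcal Az\|\le(1-\delta)\|z\|$ whenever the entries of $z\in\mathbb R^n$ sum to zero.

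**Definition 2** (Regret)**.** Let $x^*$ minimize $\sum_t f_t$ over $\mathcal X$, with $\|x^*\|\le R$. The regret of device $j$ is

$$Reg_j^T=\sum_{t=1}^T\big(f_t(x_j^t)-f_t(x^*)\big).$$

### B. Partially Differential Privacy

In round $t$, each of the $\varphi n$ DP devices draws a vector $w_k^t$ of centered Laplace variables. Their scale is determined by the past and is at most $2\eta_t\sqrt m L_1/\epsilon$, where $\eta_t>0$ is a prescribed step size. This covers the calibrations in both the text and the pseudocode of [1]. The other devices have $w_k^t=0$. The update is

$$x_i^{t+1}=\mathcal P_{\mathcal X}\Big(\sum_k a_{ik}x_k^t-\eta_tg_i^t+e_i^t\Big),\qquad e_i^t=\sum_k a_{ik}w_k^t. \tag{2}$$

We also allow $e_i^t=0$ at the non-DP devices, as in [1, Section III-B].

Let $\mathbb E_t$ denote expectation given everything before the noise of round $t$ is drawn. A Laplace variable of scale $\sigma$ has variance $2\sigma^2$, and $\|e_i^t\|^2\le\sum_k a_{ik}\|w_k^t\|^2$ by convexity. Hence

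$$\mathbb E_te_i^t=0,\qquad \sum_i\mathbb E_t\|e_i^t\|^2\le\eta_t^2N,\qquad N=\frac{8\varphi nm^2L_1^2}{\epsilon^2}. \tag{3}$$

The regret proof uses nothing else about the noise.

### C. Topological and Mini-batch-size Impact on Regret

**Theorem 1** (Regret bound)**.** Let the three assumptions hold, and let $1/\eta_t-1/\eta_{t-1}\le L_2$ for $t\ge2$. In particular, any constant step size is allowed. Then, for all $j\in V$, $T\ge1$, $\varphi\in[0,1]$, $\epsilon>0$, and all mini-batch sizes,

$$\mathbb E[Reg_j^T]\le\frac n2\Big(\frac1{\eta_1}-L_2\Big)\|x^*\|^2+K\sum_{t=1}^T\eta_t, \tag{4}$$

where

$$K=nL_1^2\Big(\frac12+\frac{4n}{\delta}+\frac{4\varphi m^2}{\epsilon^2}\Big). \tag{5}$$

For instance, the constant step size $R\sqrt{n/(2KT)}$ gives

$$\mathbb E[Reg_j^T]\le nRL_1\sqrt{T\Big(1+\frac{8n}{\delta}+\frac{8\varphi m^2}{\epsilon^2}\Big)}. \tag{6}$$

The form (1) follows from (4) by substitution.

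**Corollary 1.** Let the three assumptions hold, and let $\varphi>0$.

(a) Take $\eta_t=1/(\mathcal B_{avg}\sqrt T)$, as in [1]. Then (1) holds for all $T$, with a constant depending only on $n,m,L_1,R$ and on upper bounds for $\epsilon$ and $\mathcal B_{avg}$.

(b) If $L_2>0$, take $\eta_t=1/(1+L_2t)$. Then (1) holds with a constant depending only on $n,m,L_1,L_2,R$, whenever $\sqrt T/(1+\ln T)\ge(1+\epsilon^2)\mathcal B_{avg}$.

These conditions are not stated in [1]. The next proposition shows that they cannot simply be omitted.

**Proposition 1.** Let $\mathcal X=[-1,1]$, $L_1=1$, and $L_2=0$. For every topology, device $j$, and choice of $\varphi$, $\epsilon$, step sizes, and mini-batch sizes, some data sequence satisfying the assumptions gives $\mathbb E[Reg_j^T]\ge n\sqrt{T/3}$.

Thus, under the three assumptions, (1) is false at $\varphi=0$, and its constant cannot stay bounded as $\epsilon\to\infty$ or $\mathcal B_{avg}\to\infty$. None of these three restrictions can be removed from Corollary 1(a), whereas Theorem 1 needs none of them.

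Appendix A proves Theorem 1. Appendix B proves Corollary 1 and Proposition 1.

## III. Methodology

### A. The Design of the Proof

The only quantity carried between rounds is the potential $\Phi_t=\sum_i\|x_i^t-x^*\|^2$. Let $d$ be the largest distance between two parameters in the current round. The proof has three steps.

*1) Noise Step:* The projection cannot increase the potential. The noise is centered, so it adds only its variance.

*2) Convexity Step:* The gradient step lowers the potential by $2\eta_t$ times the current regret of device $j$. The errors are the usual $\eta_t^2nL_1^2$ and a disagreement term $4\eta_tnL_1d$.

*3) Averaging Step:* Averaging lowers the potential by at least $\delta d^2/2$.

We never estimate $d$, because every real $d$ satisfies

$$4\eta_tnL_1d-\frac\delta2d^2\le\frac{8\eta_t^2n^2L_1^2}{\delta}. \tag{7}$$

This also explains why the privacy and topology terms in (5) are added. Noise may enlarge $d$, but the right side of (7) does not depend on $d$.

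### B. Two By-products

Neither result in this subsection is needed for Theorem 1.

The topology algorithm of [1] scores a graph by its *hitting time* $\mathcal H=\max_{i,k}h_{ik}$. Here $h_{ik}$ is the expected number of steps for the chain $\mathcal A$ to reach $k$ from $i$. Since the spectral gap enters only the Averaging Step, we can use $\mathcal H$ there directly.

**Proposition 2.** Theorem 1 remains true with $n/\delta$ replaced by $\mathcal H$ in (5).

The consensus bound [1, Theorem 1] follows from the same estimates and the usual contraction recursion.

**Proposition 3.** If the three assumptions hold and $\eta_t\le\eta$ for all $t$, then the mean $\bar x^t=\frac1n\sum_i x_i^t$ satisfies

$$\mathbb E\sum_i\|x_i^t-\bar x^t\|^2\le\eta^2\Big(\frac{nL_1^2}{\delta^2}+\frac N\delta\Big).$$

In particular, $\mathbb E\|x_i^t-\bar x^t\|=\mathcal O(\varphi/(\epsilon\delta))$ for $\eta\le1$, $\varphi>0$, and bounded $\epsilon$.

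Both propositions are proved in Appendix C.

## IV. Performance Evaluation

### A. Comparison of Proofs

Table I compares our argument with that of [1] and with the standard argument as presented in [4, Section 2.3.3], on which the online analysis in [4, Section 3.1] is based.

TABLE I. INGREDIENTS OF THE PROOFS

| Ingredient | [1] | [4] | This paper |
|---|---|---|---|
| Geometric estimate for $\mathcal A^t$ | yes | yes | no |
| Unrolling the iterates and their mean | yes | yes | no |
| Bound on projection errors | yes | yes | no |
| Separate bound on the disagreement | yes | yes | no |
| Telescoping potential | yes | yes | yes |

### B. Comparison of Bounds

The explicit inequality behind (1) is [1, eq. (42)]. Its coefficient of $\sum_t\eta_t$ is at least $n^2L_1^2/\delta+4\varphi nm^2L_1^2/\epsilon^2$, so $K$ is at most five times that coefficient. Unlike that coefficient, $K$ contains no product of $1/\epsilon$ with $1/\delta$ and does not grow with $T$.

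The first term of (4) is missing from the telescoping sum in [1]. It is needed, since the devices stay near the origin when the step sizes tend to zero.

Our bound is not optimal in $n$, which (1) treats as a constant. Without noise, (6) has order $n^{3/2}\sqrt{T/\delta}$, while the longer analysis of [3] yields $n^{5/4}\sqrt{T/\delta}$; see [11, Section 2.1].

### C. Normalized Gradients

The analysis in [1] treats $g_i^t$ as the gradient of the local cost, as we do, but its pseudocode divides by the mini-batch size. For a common batch size, this only rescales $\eta_t$. For unequal sizes, Theorem 1 applies to the mean costs $f_i^t/\mathcal B_i^t$. The normalized update then admits no sublinear bound for the summed costs.

**Example 1.** Take two linked devices and $\mathcal X=[-1,1]$. In every round, the first has two samples of cost $-x$, and the second has one sample of cost $x$. The normalized gradients are $-1$ and $1$, so the noise scales in the pseudocode are deterministic. Negating all the noise sends $(x_1^t,x_2^t)$ to $(-x_2^t,-x_1^t)$, and hence $\mathbb E[x_1^t+x_2^t]=0$. Since $f_t(x)=-x$ and $x^*=1$, the two expected regrets sum to $2T$. ■

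## V. Conclusion

We proved the regret bound for ODL with partially DP without first proving that the devices agree. The decrease of the potential under averaging pays for the disagreement within each round. The resulting bound is explicit, holds for every fraction of DP devices and every privacy budget, and separates the cost of privacy from that of the topology.

## References

[1] C.-W. Ching, H.-S. Huang, C.-A. Yang, J.-J. Kuo, and R.-H. Hwang, "Efficient online decentralized learning framework for social Internet of Things," in *IEEE GLOBECOM*, 2021.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automat. Contr.*, vol. 55, 2010.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Trans. Knowl. Data Eng.*, vol. 25, 2013.

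[4] D. Yuan, A. Proutiere, and G. Shi, "Multi-agent online optimization," arXiv:2612.43892.

[5] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[6] W. Choi and J. Kim, "On the convergence analysis of the decentralized projected gradient descent method," arXiv:2303.08412.

[7] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585.

[8] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

[9] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, 2011.

[10] M. Wang and D. P. Bertsekas, "Stochastic first-order methods with random constraint projection," *SIAM J. Optim.*, vol. 26, 2016.

[11] Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song, "Improved approximate regret for decentralized online continuous submodular maximization via reductions," arXiv:2602.09502.

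[12] E. Hazan, "Introduction to online convex optimization," *Found. Trends Optim.*, vol. 2, 2016.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

## APPENDIX

### A. Theoretical Analysis

*Proof of Theorem 1.* Fix a round $t$, and drop the index $t$ from $x_i^t$, $g_i^t$, $f_i^t$, and $\eta_t$. Put

$$\Phi_t=\sum_i\|x_i-x^*\|^2,\quad v_i=\sum_k a_{ik}x_k,\quad d=\max_{i,k}\|x_i-x_k\|,\quad r_t=f_t(x_j)-f_t(x^*).$$

*1) Noise Step.* Projection onto $\mathcal X$ does not increase the distance to $x^*\in\mathcal X$. The vectors $v_i$ and $g_i$ are determined by the past, so (2) and (3) give

$$\mathbb E_t\Phi_{t+1}\le\sum_i\|v_i-x^*-\eta g_i\|^2+\eta^2N. \tag{8}$$

*2) Convexity Step.* Both $v_i$ and $x_j$ lie within distance $d$ of $x_i$. By the first two assumptions,

$$\begin{aligned}\langle g_i,v_i-x^*\rangle&\ge\langle g_i,x_i-x^*\rangle-L_1d\\&\ge f_i(x_i)-f_i(x^*)+\tfrac{L_2}2\|x_i-x^*\|^2-L_1d\\&\ge f_i(x_j)-f_i(x^*)+\tfrac{L_2}2\|x_i-x^*\|^2-2L_1d.\end{aligned} \tag{9}$$

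*3) Averaging Step.* The $x_i$ and the $v_i$ have the same mean $\bar x$. Let $S=\sum_i\|x_i-\bar x\|^2$, so that $\Phi_t=n\|\bar x-x^*\|^2+S$ and $d^2\le2S$. Definition 1, applied to each coordinate, gives $\sum_i\|v_i-\bar x\|^2\le(1-\delta)^2S\le(1-\delta)S$. Therefore

$$\sum_i\|v_i-x^*\|^2=n\|\bar x-x^*\|^2+\sum_i\|v_i-\bar x\|^2\le\Phi_t-\frac\delta2d^2. \tag{10}$$

Expand the squares in (8), insert (9) and (10), and apply (7):

$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le(1-\eta L_2)\Phi_t-2\eta r_t+\Big(4\eta nL_1d-\frac\delta2d^2\Big)+\eta^2(nL_1^2+N)\\&\le(1-\eta L_2)\Phi_t-2\eta r_t+2\eta^2K.\end{aligned}$$

All expectations are finite, by induction from (8) and because $|r_t|\le nL_1\sqrt{\Phi_t}$. Hence

$$\mathbb Er_t\le\frac12\Big(\frac1{\eta_t}-L_2\Big)\mathbb E\Phi_t-\frac1{2\eta_t}\mathbb E\Phi_{t+1}+K\eta_t.$$

Sum over $t$. By the step-size condition, every $\mathbb E\Phi_t$ with $t\ge2$ has a nonpositive total coefficient. Since $\Phi_1=n\|x^*\|^2$, this proves (4). □

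### B. The Original Form of the Bound

*Proof of Corollary 1.* Write $q=\varphi^2/(\epsilon^2\delta^2)$ and $\mathcal B=\mathcal B_{avg}\ge1$. At least one device uses DP, so $n\varphi\ge1$. Thus

$$1\le\frac1\delta\le\frac1{\delta^2}\le n^2\epsilon^2q,\qquad \frac{\varphi}{\epsilon^2}\le\frac{\varphi}{\epsilon^2\delta}\le nq. \tag{11}$$

It follows that $1+K\le C(1+\epsilon^2)q$, where $C$ depends only on $n,m,L_1$.

For (a), the right side of (4) is at most

$$\Big(\frac{nR^2\mathcal B^2}{2}+K\Big)\frac{\sqrt T}{\mathcal B}\le C(1+nR^2\mathcal B^2)(1+\epsilon^2)\,\frac{q\sqrt T}{\mathcal B}.$$

For (b), the step sizes are a shift of the usual ones for strongly convex costs [12, Chapter 3]. They satisfy $1/\eta_t-1/\eta_{t-1}=L_2$ and $1/\eta_1-L_2=1$. The right side of (4) is therefore at most

$$\frac{nR^2}2+\frac{K(1+\ln T)}{L_2}\le C\Big(nR^2+\frac1{L_2}\Big)(1+\epsilon^2)(1+\ln T)\,q.$$

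By hypothesis, $(1+\epsilon^2)(1+\ln T)\le\sqrt T/\mathcal B$. □

*Proof of Proposition 1.* We use the standard random-sign construction [12, Chapter 3]. Let $s_1,\dots,s_T$ be independent uniform signs, and let $Z=\sum_t s_t$. Take $f(x,\xi)=\xi x$ and $\xi_{i,t}^l=s_t/\mathcal B_i^t$, so that $f_i^t(x)=s_tx$.

Since $x_j^t$ is independent of $s_t$, the expected cost at $x_j^t$ is zero. The best fixed decision has total cost $-n|Z|$. Hölder's inequality gives

$$T=\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}\le(\mathbb E|Z|)^{2/3}(3T^2)^{1/3}.$$

Thus the expected regret, averaged over the signs, is $n\mathbb E|Z|\ge n\sqrt{T/3}$. Some fixed sign sequence attains at least this average. □

### C. Hitting Time and Consensus

*Proof of Proposition 2.* We use the extremal characterization of commute times [13, Chapter 3]. For an irreducible symmetric stochastic $n\times n$ matrix $\mathcal A$ and any $z\in\mathbb R^n$, it gives

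$$(z_i-z_k)^2\le\frac{h_{ik}+h_{ki}}{n}\,z^\top(I-\mathcal A)z.$$

Since $a_{ii}\ge1/2$, the eigenvalues of $\mathcal A$ lie in $[0,1]$. Hence $z^\top(I-\mathcal A)z\le\|z\|^2-\|\mathcal Az\|^2$. Apply both inequalities to each coordinate of $(x_l-x^*)_{l\in V}$, for a pair $i,k$ attaining $d$, and sum over the coordinates:

$$d^2\le\frac{2\mathcal H}{n}\Big(\Phi_t-\sum_i\|v_i-x^*\|^2\Big).$$

This is (10) with $n/\mathcal H$ in place of $\delta$. The rest of the proof of Theorem 1 is unchanged. □

*Proof of Proposition 3.* Let $S_t=\sum_i\|x_i^t-\bar x^t\|^2$. The mean minimizes the sum of squared distances, so $S_{t+1}\le\sum_i\|x_i^{t+1}-\bar x^t\|^2$. The point $\bar x^t$ lies in $\mathcal X$ and is determined by the past, so the Noise Step applies with $\bar x^t$ in place of $x^*$. By the triangle inequality and the convexity of the square,

$$\mathbb E_tS_{t+1}\le\big((1-\delta)\sqrt{S_t}+\eta\sqrt nL_1\big)^2+\eta^2N\le(1-\delta)S_t+\eta^2\Big(\frac{nL_1^2}{\delta}+N\Big).$$

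Induction from $S_1=0$ proves the first claim. The second follows from Jensen's inequality and (11). □
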